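# Polynomial-time subspace clustering with optimal score and doubled width

Claude

*Autonomous unpublished manuscript*

**Abstract** A standard model of projected clustering gives the score $|C|\beta^{-|D|}$ to a set $C$ of points that has width at most $w$ in a set $D$ of dimensions. Existing Monte Carlo algorithms compete with the best cluster of density $\alpha$ by returning a cluster of width $2w$. Their exponent in the number of dimensions grows without limit as $\alpha$ decreases. We show that no density requirement is needed. For every fixed $0<\beta<1$, a deterministic polynomial-time algorithm finds a cluster of width $2w$ that scores at least as much as every cluster of width $w$. For $\beta\le 1/2$, it takes $O(n^{1+1/(1-\beta)}d)$ time on $n$ points in $d$ dimensions. A Monte Carlo version matches the best score of density $\alpha$, possibly with a smaller cluster, in time linear in $nd$ and polynomial in $1/\alpha$. Neither algorithm makes any assumption about the data. Any width factor below two is NP-hard to achieve. For $\beta\le1/2$, under the strong exponential time hypothesis, our exponent is optimal for finding the best box centered at a data point, and it is within one of optimal for the clustering problem.

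**Keywords** Subspace clustering · Projected clustering · Monte Carlo algorithm · Multiplicative weights · Fine-grained complexity

## 1 Introduction

Groups of similar objects in high-dimensional data often agree on only some of their attributes. Subspace and projected clustering methods must therefore select the points and the dimensions of a cluster together [11]. Both selections range over exponentially many possibilities, and few algorithms guarantee the quality of the result.

Procopiuc, Jones, Agarwal and Murali [19] made the task precise. Let $P$ consist of $n$ points in $\mathbb R^d$, with repetitions allowed. A *cluster of width $w$* is a pair $(C,D)$, with $\emptyset\ne C\subseteq P$ and $D\subseteq[d]=\{1,\dots,d\}$, such that

$$|p_j-q_j|\le w\qquad\text{for all } p,q\in C,\ j\in D. \tag{1}$$

Following Olson, Hunn and Lyons [17], we say that $C$ *congregates* in $D$. We call the other dimensions *free*. For a fixed parameter $0<\beta<1$, the score of the cluster is

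$$\mu(C,D)=|C|\,\beta^{-|D|}. \tag{2}$$

Let $\mathrm{OPT}(\ell)$ be the highest score of a cluster of width $w$ with at least $\ell$ points.

The SEPC algorithm of Olson et al. seeks a cluster of width $2w$ with score at least $\mathrm{OPT}(\lceil\alpha n\rceil)$, where $\alpha$ is a given density. Its output may have fewer than $\alpha n$ points. Under an independence assumption on the data, it succeeds with constant probability in time

$$O\big(\alpha^{-1}nd^{\,1+\log\alpha/\log\beta}\big). \tag{3}$$

This bound is polynomial only when $\alpha$ is bounded away from zero. It is natural to ask whether small clusters are inherently expensive, and whether the dependence on $d$ must be superlinear.

The answer to both questions is no. Put $\lambda=1/(1-\beta)$. We prove the following for arbitrary data.

1. A cluster of width $2w$ with score at least $\mathrm{OPT}(1)$ can be found deterministically in polynomial time. For $\beta\le1/2$, the time is $O(n^{1+\lambda}d)$ (Theorem 1).
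2. The objective of SEPC can be met, with constant probability, in time $O(nd\,\alpha^{-c})$, where $c$ depends only on $\beta$. For $\beta\le0.35$, we have $c=1+\lambda$ (Theorem 2).
3. The deterministic algorithm finds the best box of half-width $w$ centered at a data point. Under the strong exponential time hypothesis, the exponent $1+\lambda$ cannot be reduced for this problem, and the exponent for the problem in item 1 is at least $\lambda$ (Theorem 3).

For example, at $\beta=1/4$ the two running times are $O(n^{7/3}d)$ and $O(nd\,\alpha^{-7/3})$. For categorical data we have $w=0$, and the deterministic algorithm is exact.

The score (2) can favor very small clusters. In particular, a single point outscores every cluster with more than $\log_{1/\beta}n$ free dimensions. We therefore prove both upper bounds with a prescribed minimum output size $k$, which adds $k-1$ to the exponents. For $k\ge2$, the optimal cluster may have any number of free dimensions. The problem becomes NP-hard if $k$ is part of the input, or if the width factor is less than two.

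Section 2 describes earlier work. The algorithms and their analysis appear in Sect. 3. Section 4 contains the lower bounds, including a proof that SEPC is not polynomial for any sample size. We conclude in Sect. 5.

## 2 Related work

CLIQUE [2] and PROCLUS [1] introduced the bottom-up and top-down approaches to axis-parallel clustering. Kriegel, Kröger and Zimek [11] survey the many later methods. We concentrate on those that optimize (2).

The DOC algorithm of Procopiuc et al. [19] samples a seed point and a *discriminating set*. It returns a box of half-width $w$ centered at the seed, and the discriminating set determines the dimensions of this box. Its analysis requires $\beta<1/2$. Yiu and Mamoulis [21] observed that finding the best dimensions for a given seed is an itemset mining problem. They solved it by branch and bound, without a polynomial bound on the time. Theorem 1 gives such a bound for their problem.

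Olson and Lyons [18] and Olson et al. [17] removed the separate seed and narrowed the test for congregation. This yields (3), the best published bound that we know for this objective. Their analysis assumes that the events in which a sample congregates in different incorrect dimensions are independent or positively correlated. We use their rule for collecting the points of a cluster.

Our analysis is related to Shearer's entropy inequality [6]. Friedgut and Kahn [7] bounded the number of copies of a fixed hypergraph using its fractional edge cover number. The same quantity controls constraint solving [8] and database joins [4,16]. Capelli, Irwin and Salvati [5] describe join enumeration and sampling by binary branching, and our use of a trie is borrowed from join algorithms. Marx [15] used fractional covers to locate hypergraph patterns in the closest substring problem. These methods search for a specified pattern or enumerate the possible patterns. Here, the pattern is unknown and its size grows with $n$, so we need a bound that covers all patterns at once.

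We obtain this bound using multiplicative weights and a relative entropy potential, both familiar from online learning [3,13]. Our lower bounds adapt the split-and-list reduction [12,20] and a set system of Lovett, Solomon and Zhang [14].

## 3 Subspace clustering by reweighting

### 3.1 Preliminaries

Throughout, we use

$$\gamma=1-\beta,\qquad \lambda=1/\gamma,\qquad b=\max(1,2\beta). \tag{4}$$

Note that $\lambda\beta=\lambda-1$. Constants in our upper bounds depend only on $\beta$ and $k$. Arithmetic operations, including fixed real powers, have unit cost. Precision is discussed in Sect. 3.8.

Let $S\subseteq P$ be a nonempty *seed set*, and let $D_S$ contain the dimensions in which $S$ has width at most $w$. The *sheath* [17] in dimension $j\in D_S$ is

$$I_j=\Big[\max_{p\in S}p_j-w,\ \min_{p\in S}p_j+w\Big].$$

For each point $q$, let $X_q=\{j\in D_S: q_j\notin I_j\}$. For a set $U$ of dimensions, define

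$$P(U)=\{q: X_q\subseteq U\},\qquad f(U)=|P(U)|,\qquad g(U)=f(U)\,\beta^{|U|}. \tag{5}$$

**Lemma 1** *For $U\subseteq D_S$, the pair $(P(U),D_S\setminus U)$ is a cluster of width $2w$ that contains $S$ and has score $\beta^{-|D_S|}g(U)$. If $(C,D)$ has width $w$ and $S\subseteq C$, then $D\subseteq D_S$ and $C\subseteq P(D_S\setminus D)$.*

*Proof* The interval $I_j$ consists of the values within $w$ of $p_j$ for every $p\in S$. It has length at most $2w$ and contains the coordinates of $S$. This proves the first statement. If $S\subseteq C$ and $j\in D$, then (1) gives $j\in D_S$ and $q_j\in I_j$ for every $q\in C$. □

It thus suffices to maximize $g$. The search procedure below applies to any family $X=(X_q)_{q\in P}$ of subsets of $[d]$ with at least one empty member. For such a family, $g(\emptyset)\ge1$.

Call $U$ *irreducible* if $g(U\setminus\{j\})\le g(U)$ for every $j\in U$. Equivalently,

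$$|\{q\in P(U): j\in X_q\}|\ \ge\ \gamma f(U)\qquad\text{for every } j\in U. \tag{6}$$

A maximizer of $g$ over the subsets of any given set is irreducible.

### 3.2 Approach

A maximizer of $g$ has at most $\log_{1/\beta}n$ elements, since $1\le g(U)\le n\beta^{|U|}$. This gives only a quasi-polynomial enumeration. Sampling a discriminating set of constant size is also insufficient, because an optimal cluster need not contain one that identifies it (Sect. 4.1).

Instead, we maintain a probability distribution $\nu$ on the points and decide the dimensions one at a time. Suppose that mass $x$ lies outside the sheath in the current dimension. We make the dimension congregating with probability $(1-x)^\lambda$. If $\lambda$ were an integer, this would amount to drawing a fresh discriminating set of $\lambda$ points for each dimension.

Each decision is then used to revise $\nu$. If the dimension congregates, the points outside the sheath are removed. If it is free, then (6) says that at least a fraction $\gamma$ of the desired cluster lies outside the sheath. We therefore raise the mass of those points to $\gamma$ if it is smaller. An improbable correct decision produces a large gain in the weight of the cluster. This gain offsets the improbability up to a constant factor per free dimension.

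### 3.3 Algorithm details

The process defines a binary tree. A node at level $j$ is a triple $(A,\nu,\rho)$, where $A\subseteq[j]$ contains the dimensions declared free and $\rho$ is the probability of reaching the node. The root has $A=\emptyset$, uniform $\nu$, and $\rho=1$.

At a node of level $j-1$, let $x=\nu\{q:j\in X_q\}$. Its children are as follows.

- The **congregating child** has set $A$ and probability $\rho(1-x)^\lambda$. Points with $j\in X_q$ receive weight zero. The other weights are divided by $1-x$.
- The **free child** exists if $x>0$. It has set $A\cup\{j\}$ and probability $\rho\,(1-(1-x)^\lambda)$. If $x\ge\gamma$, the weights are unchanged. Otherwise, the weights of points with $j\in X_q$ are multiplied by $\gamma/x$, and all others by $\beta/(1-x)$.

The weights always sum to one. At level $j$, the positive weights belong exactly to the points with $X_q\cap[j]\subseteq A$. Since some $X_q$ is empty, we always have $x<1$. The values of $\rho$ sum to one on each level.

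Algorithm 1 explores this tree deterministically. Given a budget $K\ge1$, it keeps a node when the node's share $K\rho$ of the budget covers the cost of processing it.

**Algorithm 1** Search$(X,K)$

1. Let $Q$ contain only the root.
2. For $j=1,\dots,d$, replace $Q$ by those children $(A,\nu,\rho)$ of its nodes that satisfy $K\rho\ge\min(2^{|A|},n)$.
3. Return $A$ and $f(A)$ for each node of $Q$.

For dense clusters, we precede the search with a small amount of ordinary sampling. The constant $s$ is specified in Sect. 3.6.

**Algorithm 2** Trial$(P,w,\alpha,k)$

1. Choose a uniformly random $k$-element set $S\subseteq P$ and compute the sets $X_q$.
2. Draw $q_1,\dots,q_s$ independently and uniformly from $P$. Let $V=X_{q_1}\cup\dots\cup X_{q_s}$.
3. Run Search on the family $X'_q=X_q\setminus V$ with $K=2n\alpha^{1-\lambda}$.
4. Among $\emptyset$, $V$, and the sets $A\cup V$ for all returned $A$, choose one that maximizes $g$. Return its cluster from Lemma 1.

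### 3.4 Probability of reaching a cluster

The next lemma is the main step of the analysis. Its bound does not depend on $d$.

**Lemma 2** *Every irreducible set $U$ is the set of a leaf, and the probability of that leaf satisfies*

$$\rho(U)\ \ge\ \Big(\frac{f(U)}{n}\Big)^{\lambda}\beta^{(\lambda-1)|U|}\ =\ \Big(\frac{g(U)}{n}\Big)^{\lambda}\beta^{-|U|}. \tag{7}$$

*Proof* Follow the path that takes the free child exactly when $j\in U$. Every point of $P(U)$ keeps positive weight on this path. By (6), we have $x>0$ whenever $j\in U$, so the path exists.

Let $G$ be the geometric mean of $\nu(q)$ over $q\in P(U)$. We track $\rho G^\lambda$, which starts at $n^{-\lambda}$.

If $j\notin U$, then $\rho$ is multiplied by $(1-x)^\lambda$ and $G$ by $1/(1-x)$. Hence $\rho G^\lambda$ is unchanged.

Now let $j\in U$. Since $\lambda>1$, the mean value theorem gives

$$1-(1-x)^\lambda\ \ge\ \lambda x(1-x)^{\lambda-1}. \tag{8}$$

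If $x\ge\gamma$, then $G$ is unchanged and $\rho$ is multiplied by at least $1-\beta^\lambda$. By (8) at $x=\gamma$, this is at least $\beta^{\lambda-1}$.

If $x<\gamma$, let $y\ge\gamma$ be the fraction of points of $P(U)$ with $j\in X_q$. Since $\gamma/x>1>\beta/(1-x)$, the quantity $G^\lambda$ is multiplied by

$$\Big(\frac\gamma x\Big)^{\lambda y}\Big(\frac{\beta}{1-x}\Big)^{\lambda(1-y)}\ \ge\ \frac\gamma x\Big(\frac\beta{1-x}\Big)^{\lambda-1}. \tag{9}$$

The product of the right sides of (8) and (9) is $\beta^{\lambda-1}$.

Each element of $U$ therefore multiplies $\rho G^\lambda$ by at least $\beta^{\lambda-1}$. At the leaf, $\rho G^\lambda\ge n^{-\lambda}\beta^{(\lambda-1)|U|}$. The inequality of arithmetic and geometric means gives $G\le1/f(U)$, and (7) follows. □

**Lemma 3** *Search$(X,K)$ takes $O((n+K)d)$ time. It returns every irreducible set $U$ for which*

$$K\ \ge\ \Big(\frac{n}{g(U)}\Big)^{\lambda}\beta^{|U|}\min(2^{|U|},n). \tag{10}$$

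*Proof* By Lemma 2, the leaf of such a set passes the test in step 2. Along a path, $\rho$ cannot increase and $|A|$ cannot decrease. Hence all ancestors of the leaf pass the test as well.

For the time bound, store the indicator vectors of the $X_q$ in a binary trie, recording the number of points below each trie node. This takes $O(nd)$ time. At a search node of level $j$, the weight $\nu(q)$ depends only on $X_q\cap[j]$. We represent $\nu$ by listing the trie nodes at depth $j$ whose prefixes are subsets of $A$, each with the common weight of its points.

This list has at most $\min(2^{|A|},n)$ entries. The value $x$ and the lists of both children can be computed in time proportional to its length. At a leaf, $f(A)$ is the sum of the recorded counts. The sets $A$ are stored using parent pointers.

The lists kept on any level have total length at most $\sum K\rho\le K$. Each level thus takes $O(K)$ time, and writing the at most $K$ output sets takes $O(Kd)$ time. □

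### 3.5 Overlapping clusters

The leaf probabilities sum to one, so Lemma 2 implies

$$\sum_{U\ \text{irreducible}} g(U)^\lambda\,\beta^{-|U|}\ \le\ n^\lambda. \tag{11}$$

For any seed set and any $0<\tau\le n$, at most $(n/\tau)^\lambda$ irreducible sets have $g(U)\ge\tau$, regardless of the number of dimensions. For $\beta\le1/2$, Lemma 3 shows that one search with $K=(n/\tau)^\lambda$ returns all of them. The corresponding clusters may overlap arbitrarily.

### 3.6 Discriminating set cardinality

Put $B=b\beta^{-\lambda}$, and let $s$ be the least positive integer such that

$$1+B\beta^s\le1/\beta,\qquad\text{or equivalently}\qquad b\,\beta^{\,s+1-\lambda}\le\gamma. \tag{12}$$

This value depends only on $\beta$. A sample of this size may miss some free dimensions of a cluster. However, with probability at least one half, it either scores as well as the cluster or leaves only a small search.

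**Lemma 4** *Suppose that $g(W)\ge1$. Draw $q_1,\dots,q_s$ independently and uniformly from $P(W)$, and let $V=\bigcup_iX_{q_i}$. With probability at least $1/2$,*

$$g(V)\ge g(W)\qquad\text{or}\qquad B^{|W\setminus V|}\le2f(W). \tag{13}$$

*Proof* We always have $V\subseteq W$. Call $T\subseteq W$ *poor* if $g(T)<g(W)$. This means that $f(T)/f(W)<\beta^{|W\setminus T|}$. The event $V=T$ requires every sample to lie in $P(T)$. For a poor set $T$, its probability is therefore at most $\beta^{s|W\setminus T|}$.

Let $Y=B^{|W\setminus V|}$ if $V$ is poor, and let $Y=0$ otherwise. Using (12) and $g(W)\ge1$,

$$\mathbb E\,Y\ \le\ \sum_{T\subseteq W}(B\beta^s)^{|W\setminus T|}=(1+B\beta^s)^{|W|}\ \le\ \beta^{-|W|}\ \le\ f(W).$$

By Markov's inequality, $Y\le2f(W)$ with probability at least $1/2$. This event implies (13). □

### 3.7 Computational complexity

A *centered box* is a cluster specified by a point $p\in P$ and a set $D\subseteq[d]$. It contains all points within $w$ of $p$ in every dimension of $D$. These are the clusters considered in [19,21].

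**Theorem 1** *Fix $0<\beta<1$ and $k\ge1$.*

*(a) Given a nonempty set $S\subseteq P$, we can find a cluster of width $2w$ that contains $S$ and scores at least as much as every cluster of width $w$ containing $S$. This takes $O(n^{\lambda+\log_2b}\,d)$ time.*

*(b) For $n\ge k$, we can find a cluster of width $2w$ with at least $k$ points and score at least $\mathrm{OPT}(k)$ in $O(n^{k+\lambda+\log_2b}\,d)$ time. For $k=1$, it is a centered box of maximum score.*

*Both algorithms are deterministic. The term $\log_2b$ is zero for $\beta\le1/2$ and is always less than one.*

*Proof* A maximizer $U$ of $g$ is irreducible and has $g(U)\ge1$. We claim that every $m\ge0$ satisfies

$$\beta^m\min(2^m,n)\le n^{\log_2b}.$$

For $m\le\log_2n$, the left side is at most $b^m\le n^{\log_2 b}$. For larger $m$, it is at most $n\beta^{\log_2n}=n^{\log_2(2\beta)}$. This proves the claim.

By Lemma 3, Search with $K=n^{\lambda+\log_2b}$ returns $U$. Selecting the returned set with the largest value of $g$ and applying Lemma 1 proves (a).

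For (b), apply (a) to every $k$-element set $S$ and keep the best result. When $S=\{p\}$, the clusters in Lemma 1 are exactly the boxes centered at $p$. □

**Theorem 2** *Fix $0<\beta<1$ and $k\ge1$. Let $0<\alpha\le1$, $0<\epsilon\le1/2$ and $\lceil\alpha n\rceil\ge k$. Run $\lceil2e^k\alpha^{-k-s}\ln(1/\epsilon)\rceil$ independent trials of Algorithm 2 and keep the best cluster. It has width $2w$ and at least $k$ points. With probability at least $1-\epsilon$, its score is at least $\mathrm{OPT}(\lceil\alpha n\rceil)$. The total time is*

$$O\big(nd\ \alpha^{-(k+s+\lambda-1)}\log(1/\epsilon)\big). \tag{14}$$

*Proof* The width and size follow from Lemma 1. Each trial takes $O(nd\,\alpha^{1-\lambda})$ time by Lemma 3, which gives (14).

Let $(C,D)$ attain $\mathrm{OPT}(\lceil\alpha n\rceil)$. The seed set lies in $C$ with probability

$$\binom{|C|}{k}\Big/\binom nk\ \ge\ \frac{(|C|/k)^k}{(en/k)^k}\ \ge\ (\alpha/e)^k.$$

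Fix such a seed set. Put $W=D_S\setminus D$ and $F=f(W)$. By Lemma 1, we have $F\ge\alpha n$, and the trial succeeds if step 4 considers a set whose value is at least $g(W)$. If $g(W)<1$, the empty set suffices. Assume that $g(W)\ge1$.

All of $q_1,\dots,q_s$ lie in $P(W)$ with probability at least $\alpha^s$. Conditional on this, (13) holds with probability at least $1/2$. If its first alternative holds, then $V$ suffices.

Otherwise, put $R=W\setminus V$ and $r=|R|$, so that $B^r\le2F$. Let $g'$ be the function (5) for the family $X'$, and let $U$ maximize $g'$ over the subsets of $R$. Then $U$ is irreducible for $X'$, and $g'(U)\ge g'(R)=F\beta^r$. Since $|U|\le r$,

$$\Big(\frac n{g'(U)}\Big)^\lambda(2\beta)^{|U|}\ \le\ \Big(\frac nF\Big)^\lambda B^r\ \le\ 2n\Big(\frac nF\Big)^{\lambda-1}\ \le\ 2n\alpha^{1-\lambda}=K.$$

By Lemma 3, the search returns $U$. Moreover,

$$g(U\cup V)=\beta^{|V|}g'(U)\ge F\beta^{|W|}=g(W).$$

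Each trial thus succeeds with probability at least $\alpha^{k+s}/(2e^k)$. The probability that all trials fail is at most $\epsilon$. □

### 3.8 Parameter setting

Olson et al. [17] recommend values of $\beta$ between $0.2$ and $0.35$. The function $\beta^{2-\lambda}$ is increasing on $(0,1/2)$ and is less than $0.62$ at $\beta=0.35$. Hence (12) holds with $s=1$ for all $\beta\le0.35$. With $k=1$, each trial then samples just two points, and the time for fixed $\epsilon$ is $O(nd\,\alpha^{-1-\lambda})$. For $\beta\le1/2$, we have $s\le2$. In general, $\ln(1/\beta)\ge\gamma$ gives $s\le\lceil\lambda-1+\lambda\ln(2\lambda)\rceil$.

At $\beta=1/4$, the bound (3) is $O(nd^{2.67})$ for $\alpha=0.1$ and $O(nd^{4.33})$ for $\alpha=0.01$. The bound (14) is $O(nd)$ for every fixed $\alpha$.

The parameter $k$ excludes outputs that are too small to be useful. For $k\ge2$, the seed set may account for arbitrarily many free dimensions, and the search supplies only the remaining ones. Our guarantees concern the score. They do not promise to recover a particular cluster when another cluster with at least $k$ points scores as well.

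Exact real arithmetic is not essential. Both theorems use only nodes with $\beta^{|A|}\ge1/n$, so other nodes may be discarded. At the remaining nodes, every positive weight is at least $\beta^{|A|}/n\ge n^{-2}$, and $\rho\ge1/K$. Each step in the proof of Lemma 2 applies to whatever distribution is current. Rounding to $O(\log(ndK))$ bits therefore changes the potential and the total probability by factors $1+O(1/d)$ per level. A constant increase in $K$ compensates for this.

## 4 Lower bounds

In this section, $\beta\in(0,1)$ is fixed and $w=1$. We multiply all scores by $\beta^d$, so a cluster with $m$ free dimensions scores $|C|\beta^m$. Let $L$ be the least integer with $n\beta^L<1$.

We use two devices. A *heavy* dimension is one repeated $L$ times. A cluster with score at least one must congregate in some copy of each heavy dimension. In the other dimensions, the $i$th point is described by its *support*: it has value $3i$ there and value $0$ elsewhere. Two different points are within distance $2$ in such a dimension only if both have value $0$.

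### 4.1 Comparison with discriminating sets

In our notation, a trial of SEPC samples a set $S$ of a chosen cardinality and returns $(P(\emptyset),D_S)$. We show that no choice of cardinality makes this polynomial. The next lemma iterates a construction given for $t=2$ in [14, Claim 6.8].

**Lemma 5** *For every integer $t\ge1$ and every $0<\theta<1$, there is a random subset $Z$ of a finite set, with rational probabilities, such that any $t$ possible values of $Z$ have a common element and $\Pr[T\subseteq Z]\le\theta^{|T|}$ for every $T$.*

*Proof* For $t=1$, take a uniformly random singleton from a set of at least $1/\theta$ elements.

Suppose that $Z'\subseteq[m']$ works for $t$ and $\theta/2$. Take $a\ge(2/\theta)^{m'}$ disjoint copies of $[m']$, called rows. Let $Z$ contain all of one uniformly random row and an independent copy of $Z'$ in each other row.

Given $t+1$ values of $Z$, consider the row chosen for the first. Each of the other values contains a value of $Z'$ in this row, so all have a common element. Since $T$ meets at most $|T|$ rows, conditioning on the chosen row gives

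$$\Pr[T\subseteq Z]\le(\theta/2)^{|T|}\Big(1+\frac{|T|}{a}(2/\theta)^{m'}\Big)\le(\theta/2)^{|T|}(1+|T|)\le\theta^{|T|}.\qquad\square$$

**Proposition 1** *For every fixed $t$, there are inputs with arbitrarily large $n$, $d=O(\log n)$ and $\alpha=\Theta(1/n)$ on which a trial of SEPC, with any sample cardinality, reaches $\mathrm{OPT}(\alpha n)$ with probability at most $\alpha^{t+1}$.*

*Proof* Apply Lemma 5 with $\theta=\beta/2$. Represent $Z$ as a uniform choice from a list $Z_1,\dots,Z_\ell\subseteq[m]$, repeating the list until $\ell\beta^m>1$. Use $m+L$ dimensions. For $i\le\ell$, give point $i$ the support $[m]\setminus Z_i$. The other $n-\ell$ points are outliers, supported on all dimensions. Put $\alpha=\ell/n$. The first $\ell$ points form a cluster with score $\ell\beta^m$.

A sample of one point yields a score of at most $\max(1,\theta^m\ell)<\ell\beta^m$. A larger sample containing an outlier has $D_S=\emptyset$ and yields a score below one. For a sample of between two and $t$ non-outliers, the sets $Z_i$ have a nonempty intersection $T$. The score is then at most $\theta^{|T|}\ell\beta^{m-|T|}<\ell\beta^m$.

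Success therefore requires more than $t$ sampled points, none of which is an outlier. □

### 4.2 Width and cardinality

**Proposition 2** *The following problems are NP-hard.*

*(a) For any fixed $1\le c<2$, find a cluster of width $cw$ with score at least $\mathrm{OPT}(1)$.*

*(b) Given $k$ as part of the input, find a cluster of width $2w$ with at least $k$ points and score at least $\mathrm{OPT}(k)$.*

*Proof* Both reductions are from Clique [10].

(a) Use one point for each vertex. For each nonadjacent pair, add a heavy dimension in which the two vertices have values $1$ and $-1$ and all others have value $0$. A clique has width one in every dimension, so $\mathrm{OPT}(1)$ is at least the clique number. A cluster of width less than two with score at least one contains no nonadjacent pair. Its score is at most its size, so the output is a maximum clique.

(b) To test for a clique of size $t\ge3$, put $k=\binom t2$. We may assume that there are at least $k$ edges. Use $L$ dimensions for each vertex, and one point for each edge, supported on the dimensions of its endpoints. A $t$-clique gives $\mathrm{OPT}(k)\ge\beta^{tL}$. If there is none, any $k$ edges touch at least $t+1$ vertices. Every permitted output then has score at most $n\beta^{(t+1)L}<\beta^{tL}$. □

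Part (b) supports the choice made in [17] to accept outputs of density below $\alpha$. When $\alpha$ is part of the input, enforcing the density of the output is NP-hard.

### 4.3 Running time

The strong exponential time hypothesis (SETH) [9], in its randomized form, is the following statement. For every $\delta>0$, there is an $h$ such that no bounded-error algorithm decides $h$-SAT on $v$ variables in $O(2^{(1-\delta)v})$ time.

**Theorem 3** *Assume SETH. Fix $0<\beta<1$, $\eta>0$ and $c\ge0$.*

*(a) No bounded-error algorithm finds a cluster of width $2w$ with score at least $\mathrm{OPT}(1)$ in $O(n^{\lambda-\eta}d^c)$ time. The same holds for the problem in Theorem 1(a), even with $|S|=1$.*

*(b) No bounded-error algorithm finds a centered box of maximum score in $O(n^{1+\lambda-\eta}d^c)$ time.*

*Proof* Fix $h\ge2$, and put

$$u=\lceil\lambda h\rceil-1\ge h,\qquad \phi(i)=\binom ih\beta^i.$$

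For $i>h$, the ratio $\phi(i)/\phi(i-1)=\beta i/(i-h)$ exceeds one exactly when $i<\lambda h$. Thus $u$ is the first maximizer of $\phi$. Since $\phi(i)\to0$, there is a constant $0<\Delta\le\phi(u)$ such that

$$\phi(i)\le\phi(u)-\Delta\quad(i<u),\qquad \phi(i)-\beta^i\le\phi(u)-\Delta\quad(i\ge u).$$

Consider a hypergraph whose edges have $h$ elements, and let $H(U)$ count the edges inside $U$. Call a set *complete* if all of its $h$-element subsets are edges. If no $u$-element set is complete, then

$$H(U)\,\beta^{|U|}\le\phi(u)-\Delta\qquad\text{for every } U. \tag{15}$$

Fix an integer $M$ with $M\beta^h\Delta>1+\phi(u)$. In particular, $M\Delta>1$.

(a) Given an $h$-CNF formula on $v$ variables, split the variables into $u$ equal blocks, padding if necessary. Each block has $N=\Theta(2^{v/u})$ assignments. Use one dimension for each assignment of each block.

An edge is a set of $h$ dimensions from distinct blocks whose joint assignment falsifies no clause. Here a partial assignment falsifies a clause if it sets all of its literals to false. Each clause involves at most $h$ blocks, so complete $u$-element sets correspond exactly to satisfying assignments.

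Take the origin, together with $M$ points supported on each edge. If the formula is satisfiable, some cluster of width zero contains the origin and has score at least $M\phi(u)$.

Suppose that it is unsatisfiable. In a cluster of width two with at least two points, every support lies in the set $U$ of free dimensions. By (15), its score is at most

$$(MH(U)+1)\beta^{|U|}\le M(\phi(u)-\Delta)+1<M\phi(u).$$

A single point also scores less than $M\phi(u)$. Solving either problem in (a), with the origin as the seed in the second, therefore decides satisfiability.

We have $n=O(N^h)$ and $d=O(N)$. Up to factors polynomial in $v$, the total time would be $N^{h+1}+N^{h(\lambda-\eta)+c}$. As $h\to\infty$, the corresponding exponent of $2^v$ tends to $\max(1/\lambda,\,1-\eta/\lambda)<1$. This contradicts SETH.

(b) Now use $u$ *main* blocks and $h$ *seed* blocks, each with $N=\Theta(2^{v/(u+h)})$ assignments. Again use one dimension for each assignment of each block. For each assignment $z$ to all seed blocks, create a *seed point* supported on its $h$ dimensions. For each assignment $\xi$ to $h$ of the main blocks, create $M$ *main points* supported on its $h$ dimensions. Add two kinds of heavy dimensions.

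- There is one for each clause. The seed point $z$ has value $-1$ if it makes no literal of the clause true. A main point for $\xi$ has value $1$ if $\xi$ assigns all main variables of the clause and makes no literal true. All other values are $0$. The two points differ by more than one exactly when $z$ and $\xi$ together falsify the clause.
- In $\lceil\log_2n\rceil$ further heavy dimensions, the main points receive distinct words over $\{-1,1\}$. The seed points have value $0$.

Given a satisfying assignment, center a box at its seed point and free its $u+h$ dimensions. This box has score at least $M\beta^h\phi(u)$, which exceeds one.

Suppose that the formula is unsatisfiable, and consider a centered box with score at least one. Any seed point in the box, other than the center, has its support among the free dimensions. The center and the seed points therefore contribute at most $1+\phi(u)$ to the score.

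If the center is a main point, the distinct words exclude all other main points. If the center is a seed point $z$, main points can enter only when the $h$ dimensions of $z$ are free. Their supports must be free as well, and their assignments must falsify no clause together with $z$. These assignments form a hypergraph with no complete $u$-element set. By (15), the total score in either case is at most

$$1+\phi(u)+M\beta^h(\phi(u)-\Delta)<M\beta^h\phi(u).$$

The best centered box thus decides satisfiability. Again $n=O(N^h)$ and $d=O(N)$. As $h\to\infty$, the exponent of $2^v$ in the total time would tend to $\max\big(1/(1+\lambda),\,1-\eta/(1+\lambda)\big)<1$, contradicting SETH. □

## 5 Conclusion

For every fixed $\beta$, the optimal projected cluster score can be reached in deterministic polynomial time, using the same doubled width as DOC and SEPC. No assumption of density or independence is required. When the comparison is with clusters of constant density, linear time suffices. For $\beta\le1/2$, under SETH, the optimal exponent of $n$ is $1/(1-\beta)$ for choosing the dimensions around a given seed and $1+1/(1-\beta)$ for choosing the best centered box.

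Two gaps remain. For $\beta>1/2$, our upper bounds contain an additional exponent $\log_2(2\beta)$. Also, an algorithm might match $\mathrm{OPT}(1)$ without finding the best centered box, so even for $\beta\le1/2$ the exponent of that problem is only located between $\lambda$ and $1+\lambda$. We have not evaluated the algorithms experimentally. It would also be interesting to know whether reweighting extends to arbitrarily oriented subspaces.

## References

1. Aggarwal CC, Wolf JL, Yu PS, Procopiuc C, Park JS (1999) Fast algorithms for projected clustering. In: Proceedings of ACM SIGMOD, pp 61–72
2. Agrawal R, Gehrke J, Gunopulos D, Raghavan P (1998) Automatic subspace clustering of high dimensional data for data mining applications. In: Proceedings of ACM SIGMOD, pp 94–105
3. Arora S, Hazan E, Kale S (2012) The multiplicative weights update method: a meta-algorithm and applications. Theory Comput 8:121–164
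4. Atserias A, Grohe M, Marx D (2013) Size bounds and query plans for relational joins. SIAM J Comput 42(4):1737–1767
5. Capelli F, Irwin O, Salvati S (2024) A simple algorithm for worst case optimal join and sampling. arXiv:2409.14094
6. Chung FRK, Graham RL, Frankl P, Shearer JB (1986) Some intersection theorems for ordered sets and graphs. J Comb Theory Ser A 43(1):23–37
7. Friedgut E, Kahn J (1998) On the number of copies of one hypergraph in another. Isr J Math 105:251–256
8. Grohe M, Marx D (2014) Constraint solving via fractional edge covers. ACM Trans Algorithms 11(1), Article 4
9. Impagliazzo R, Paturi R (2001) On the complexity of k-SAT. J Comput Syst Sci 62(2):367–375
10. Karp RM (1972) Reducibility among combinatorial problems. In: Complexity of computer computations. Plenum, pp 85–103
11. Kriegel H-P, Kröger P, Zimek A (2009) Clustering high-dimensional data: a survey on subspace clustering, pattern-based clustering, and correlation clustering. ACM Trans Knowl Discov Data 3(1):1–58
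12. Lincoln A, Vassilevska Williams V, Williams R (2018) Tight hardness for shortest cycles and paths in sparse graphs. In: Proceedings of ACM-SIAM SODA, pp 1236–1252
13. Littlestone N (1988) Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach Learn 2(4):285–318
14. Lovett S, Solomon N, Zhang J (2019) From DNF compression to sunflower theorems via regularity. In: Proceedings of the Computational Complexity Conference. arXiv:1903.00580
15. Marx D (2008) Closest substring problems with small distances. SIAM J Comput 38(4):1382–1410
16. Ngo HQ, Porat E, Ré C, Rudra A (2018) Worst-case optimal join algorithms. J ACM 65(3), Article 16
17. Olson CF, Hunn DC, Lyons HJ (2017) Efficient Monte Carlo clustering in subspaces. Knowl Inf Syst. doi:10.1007/s10115-017-1031-7
18. Olson CF, Lyons HJ (2010) Simple and efficient projective clustering. In: Proceedings of the International Conference on Knowledge Discovery and Information Retrieval, pp 45–55
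19. Procopiuc CM, Jones M, Agarwal PK, Murali TM (2002) A Monte Carlo algorithm for fast projective clustering. In: Proceedings of ACM SIGMOD, pp 418–427
20. Williams R (2005) A new algorithm for optimal 2-constraint satisfaction and its implications. Theor Comput Sci 348(2–3):357–365
21. Yiu ML, Mamoulis N (2005) Iterative projected clustering by subspace mining. IEEE Trans Knowl Data Eng 17(2):176–189
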